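\documentclass{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\ep}{\epsilon}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\tO}{\widetilde O}
\newcommand{\fl}{\mathfrak{l}}
\setlist[enumerate]{noitemsep,label={(\alph*)}}

\title{A Gumbel law for the consensus time\\ of the naming game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the minimal naming game on the complete graph with $n$ agents, each speaking at rate one, started from empty vocabularies. Simulations have suggested that consensus takes time of order $n^{1/2}$, that is, $n^{3/2}$ interactions. We show that the consensus time is asymptotic in probability to $\theta n/(2\log^2 n)$, where $\theta$ is the tail exponent of a branching process, and that it has reversed Gumbel fluctuations on the scale $n/\log^3 n$. For any fixed $\ep\in(0,1/100]$, with high probability the winner is the word that is most widely known at time $n^\ep$. We also find the distribution of vocabulary sizes during the long plateau before consensus.
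\end{abstract}

\section{Introduction}\label{sec:intro}
In this article we find the limit law of the time to consensus in the naming game on the complete graph. In this model, due to Baronchelli, Felici, Loreto, Caglioti and Steels \cite{sharp}, $n$ agents invent words for an object, teach them to one another, and discard all other words whenever two of them agree on one. We show that from empty vocabularies the number of interactions needed for consensus is
$$\frac{\theta n^2}{2\log^2 n}\left(1-\frac{G_n+b}{\log n}\right),$$
where $\theta>0$ and $b$ are constants and $G_n$ converges in distribution to a standard Gumbel variable.\\

Simulations and scaling arguments \cite{sharp,depth} predict $n^{3/2}$ interactions. The same papers report a slow departure from this power law, tentatively read as a log-periodic oscillation, and \cite{sharp} fits the consensus time by an extreme value distribution. Vocabulary sizes are studied by a master equation in \cite{micro}. The closest rigorous work is that of Foxall \cite{naming}. With each agent speaking at rate one, he proves that consensus takes time at least $n^{1/2-o(1)}$, and time $O(\log n)$ if only two words remain, and he leaves open the collapse from many words to few. Our result disproves the predicted exponent. Since $n^{1/2}/\log^2n$ changes only by a factor of about five between $n=10^2$ and $n=10^5$, the difference is hard to see numerically.\\

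Our starting point is the calculus of drift and diffusivity for non-Markov jump processes in \cite{calc}, which is applied there to one phase in the proof of the Gumbel law \cite{bhl} for the stochastic logistic model. The picture we establish is the following. Each word quickly acquires a strength $z$, the rate at which it is spoken, and strengths have an exponential tail. Vocabularies grow to size of order $n^{1/2}$ and are renewed on the time scale $n^{1/2}$, but to leading order this leaves the strengths unchanged. Selection appears at the next order. An agreement leaves two agents with a single word, which each then speaks about $\frac12\log n$ times. As a result a large strength has drift about $2z^2(\log n)/n$, and the strongest word explodes first.\\

The difficulty is that this drift is far smaller than the fluctuations over one renewal of the vocabularies. We isolate it by weighting words along an ancestral line, which gives an exact identity with anticipating weights, and then resampling a single utterance. Ancestral lines are a standard tool for weak selection, as in \cite{cdp}, and the resampling is in the spirit of \cite{es}. A comparison of one word with a branching process already appears, as an upper bound, in \cite{naming}.\\

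Section \ref{sec:main} defines the model and states the results. Section \ref{sec:app} applies the sample path estimate to the initial strengths, to local equilibrium and to selection. Section \ref{sec:proof} follows the strongest word to consensus and proves the main results. We treat only the complete graph and the empty initial state, and we do not obtain a closed form for $\theta$.

\section{Definition and Main Results}\label{sec:main}
Each agent $v\in\{1,\dots,n\}$ has a vocabulary $W_v(t)$, which is empty at time $0$. Each ordered pair of distinct agents, a speaker and a listener, interacts at rate $1/(n-1)$. A speaker with an empty vocabulary first invents a new word, which we label by its inventor. The speaker then says a uniformly chosen word from her vocabulary. If the listener knows it there is an \emph{agreement}, and both delete all their other words. Otherwise there is a \emph{failure}, and the listener learns the word. The \emph{consensus time} $T_n$ is the first time at which all vocabularies equal the same singleton.\\

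Next we describe the early spread of one word. Let $\nu_t$ be the law at time $t$ of the chain that starts at $0$, jumps to $1$ at rate $2$, and jumps from $k\ge1$ to $k+1$ at rate $1$. Consider a branching process with the following rules.
\begin{enumerate}
\item A particle of type $k\ge1$ changes to type $k+1$ at rate $1$ and gives birth at rate $1/k$.
\item A particle of type $0$ dies at rate $1$. At rate $1$ it changes to type $1$ and gives birth.
\item A child born at time $t$ has type $k+1$ with probability $\nu_t(k)$.
\end{enumerate}
Let $B_t$ be the number of particles, starting from one of type $0$ at time $0$. We show below that $Z=\lim B_t/t$ exists, and that there are $A,\theta\in(0,\infty)$ with
\begin{equation}\label{eq:tail}
\P(Z>z)\sim Ae^{-\theta z}\quad\hbox{as}\quad z\to\infty.
\end{equation}
Let $\zeta=\E Z^2$. Let $\Pi(x)=e^{-x^2/2-\alpha x}$, where $\alpha>0$ is determined by $\int_0^\infty 2x\Pi(x)dx=1$. Since $\int_0^\infty(x+\alpha)\Pi(x)dx=1$, the measure $\pi(dx)=2\alpha\Pi(x)dx$ on $[0,\infty)$ is a probability with mean $\alpha$. With $\gamma_E$ denoting Euler's constant, let
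$$h_0=\gamma_E+\int_0^\infty\frac{\Pi(x)-\1(x\le1)}{x}dx,\qquad b_1=4(h_0-1)-2\log\zeta,\qquad b=\log A+\frac{b_1-\theta\zeta}{2}.$$

\begin{theorem}[Consensus time]\label{thm:time}
For every real $x$,
$$\lim_{n\to\infty}\P\left(\log n-\frac{2\log^3n}{\theta n}\,T_n-b\le x\right)=e^{-e^{-x}}.$$
The same holds if $T_n$ is replaced by $1/n$ times the number of interactions up to consensus.
\end{theorem}

The randomness in this limit is created at the very beginning of the game.

\begin{theorem}[The winner]\label{thm:winner}
Fix $\ep\in(0,1/100]$. With probability tending to $1$, a unique word is known to the most agents at time $n^\ep$, and consensus is reached on that word. If it is known to $z_*^0n^\ep$ agents at that time, then
$$\frac{\log^3n}{n}\left(T_n-\frac{n}{(2\log n+b_1)(z_*^0-\zeta/2)}\right)\to0\quad\hbox{in probability.}$$
\end{theorem}

For almost the whole game, the vocabulary sizes give no sign of the approach to consensus.

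\begin{theorem}[Plateau]\label{thm:plateau}
Fix $a>1/2$. Uniformly for $n^a\le t\le T_n-n^a$, the empirical distribution of $(|W_v(t)|\sqrt{\zeta/n})_{v\le n}$ converges in probability to $\pi$ in Kolmogorov distance, and its mean converges in probability to $\alpha$.
\end{theorem}

\section{Applications of the Sample Path Estimate}\label{sec:app}
We record some conventions. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(n^{-k})$ for every $k$, uniformly in any indices. Polynomially many such events may be intersected. By Doob's inequality, their conditional probabilities given the natural filtration $\F_t$ are w.o.p. overwhelming at all times. We neglect their complements when taking expectations of polynomially bounded variables.

We write $\tO(y)$ for $O(y\log^Cn)$. Fix $\ep\in(0,1/100]$ and let
$$s_0=n^\ep,\quad \fl=\log^{3/2}n,\quad \rho=e^{-\sqrt{\log n}},\quad \ell_0=\frac{\sqrt n}{\log^6n},\quad \Lambda=\sqrt n\log^{0.6}n,\quad D=\sqrt n\log^{20}n,\quad t_j=jD.$$
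The positive constants $c,C,\delta$ may depend on $\ep$ and change from line to line. So may the exponent in $\eta=\rho^c$. Thus $n^{-\delta}$ and $\eta$ absorb powers of $\log n$.\\

We use two results from \cite{calc}. Let $X$ be adapted and absolutely continuous between interactions, with jumps at most $c_\Delta$, drift $\mu(X)$, compensated process $M$ and predictable quadratic variation $\langle X\rangle$. Theorem 4 of \cite{calc} states that for either sign and $\lambda,a>0$,
\begin{equation}\label{eq:sp}
\P\big(\pm M_t\ge a+\tfrac\lambda2e^{\lambda c_\Delta}\langle X\rangle_t\ \hbox{for some}\ t\big)\le e^{-\lambda a}.
\end{equation}
Taking dyadic $\lambda$ and starting times in a fine grid, we find that w.o.p.
\begin{equation}\label{eq:sp2}
|M_t-M_s|\le\sqrt{\fl\,(\langle X\rangle_t-\langle X\rangle_s)}+c_\Delta\fl\quad\hbox{for all}\quad s<t\le n.
\end{equation}
We use \eqref{eq:sp2} without comment to compare counts with their compensators. The \emph{linear drift} estimate, Lemma 1 of \cite{calc}, concerns non-decreasing $X$ with $X_0=1$ and $\mu_t(X)\le\ell(t)X_t$ for a deterministic $\ell$. It states that $\P(\sup_tX_te^{-\int_0^t\ell}\ge y)\le e^{-(y-2)/(4c_\Delta)}$ for $y\ge2$.\\

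Let $N_v=|W_v|$ and $\bar N=n^{-1}\sum_vN_v$. Write $v\ni w$ if $v$ knows $w$, and let
$$C_w=\sum_{v\ni w}1,\qquad S_w=\1(N_w=0)+\sum_{v\ni w}1/N_v.$$
Then $S_w$ is the rate at which $w$ is spoken, $\sum_wS_w=n$, and agreements on $w$ occur at rate at most $S_wC_w/n$. Once no vocabulary is empty, the rate at which $v$ hears $w$, and the rate at which $v\ni w$ takes part in an agreement on $w$, are respectively
\begin{equation}\label{eq:rates}
p_{w,v}=\frac{S_w-\1(v\ni w)/N_v}{n-1}\quad\hbox{and}\quad r_{v,w}=p_{w,v}+\frac{C_w-1}{(n-1)N_v}.
\end{equation}
An entry of a vocabulary is called a \emph{token}. A failure issues a token to the listener, and an agreement replaces all tokens of both agents by one new token each. The agreements of an agent divide time into \emph{lives}. Her \emph{age} $a_v$ is the time since her current life began, plus one unless it is her first life. Each agent listens at rate one, so w.o.p., up to time $n$,
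\begin{equation}\label{eq:age}
N_v=a_v+O(\sqrt{\fl a_v}+\fl),\qquad \int_{\rm life}dt/N_v\le C\fl\quad\hbox{for every life.}
\end{equation}

\noindent\textbf{The branching process.} Let $Z_{t,k}$ denote $\lim B_s/s$ when we start from one particle of type $k$ at time $t$, and let $\phi_t(k)=\phi_t^\lambda(k)=\E e^{\lambda Z_{t,k}}$.

\begin{lemma}[Linear growth]\label{lem:growth}
Suppose that at time $t$ there are $m\le t^3$ particles, with types within $t^{2/3}$ of $t$. With probability $1-O(e^{-t^c})$, $\lim B_s/s$ exists and is within $t^{-1/4}(1+m/t)$ of $m/t$. Moreover,
\begin{enumerate}
\item $Z_{t,k}$ exists a.s., and for $k\ge1$ it is stochastically decreasing in $k$ with support $[0,\infty)$,
\item $\E Z_{t,k}\ge(1-o(1))/t$ as $t\to\infty$, uniformly for $1\le k\le t+t^{2/3}$, and
\item for each $\lambda>0$, $\phi_t(1)<\infty$ if $t$ is large enough.
\end{enumerate}
\end{lemma}

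\begin{proof}
Stop if $B_s>s^4$. By Poisson tail bounds, with the stated probability all types at each time $s\ge t$ are within $3s^{2/3}$ of $s$. Then $X_s=B_s/s$ has drift $O(s^{-4/3}X_s)$, diffusivity $O(X_s/s^2)$ and jumps $1/s$. By \eqref{eq:sp} it moves by $O(s^{-1/3}(1+X_s))$ on $[s,2s]$, except with probability $O(e^{-s^c})$. Summing over dyadic intervals proves the first claim.

We have $\sum_k\nu_t(k)/(k+1)\le1\wedge t^{-1}$. So from one particle the expected birth rate is $O(t)$ and $\E B_t=O(t^2)$, and the hypothesis of the first claim holds with probability tending to one. It also holds with positive probability with $m=\lfloor xt\rfloor$, for any $x>0$ and large $t$. Monotonicity is clear from the rates, so (a) follows. Taking $\lfloor t\rfloor$ particles of type $\lfloor t+t^{2/3}\rfloor$ gives (b).

For (c), let $\bar u_s=\lambda(s^{-1}+s^{-5/4})$ and $g_t(k)=\E\exp\int_t^\infty(\bar u_s/N_s)ds$, where $N$ is a rate one Poisson process with $N_t=k$. If $R\ge t$ is the last time that $|N_s-s|>s^{2/3}$, with $R=t$ if there is none, the integral is $O(1+\log R)$. Since $R$ has a stretched exponential tail, $g$ is finite, and for large $t$
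$$\sum_k\nu_t(k)g_t(k+1)-1=\lambda\big(t^{-1}+\tfrac45t^{-5/4}\big)+O(t^{-4/3})\le\bar u_t.$$
Also $-\dot g(k)=g(k+1)-g(k)+\bar ug(k)/k$. Hence the product of $g_s(\hbox{type})$ over all particles is a supermartingale. By Jensen's inequality its logarithm is at least $(1-o(1))\lambda B_s/s$ as $s\to\infty$, and Fatou's lemma gives $\phi_t(1)\le g_t(1)$.
\end{proof}

\begin{lemma}[Exponential tail]\label{lem:tail}
There are $A,\theta\in(0,\infty)$ such that \eqref{eq:tail} holds. For $0<\lambda<\theta$ the functions $\phi_t(k)$ are uniformly bounded, and $u_t:=\sum_k\nu_t(k)\phi_t(k+1)-1\le C/(1+t)$.
\end{lemma}

\begin{proof}
The backward equations are
\begin{equation}\label{eq:back}
-\dot\phi(k)=\phi(k+1)-\phi(k)+u\phi(k)/k\quad(k\ge1),\qquad-\dot\phi(0)=1-2\phi(0)+(1+u)\phi(1).
\end{equation}
They are locally Lipschitz in $\ell^\infty$. We solve them backwards from a large time, using Lemma \ref{lem:growth}(c). The solution equals the expectation until it blows up. So the set of real $\lambda$ with $\phi_0(1)<\infty$ is open and contains $0$. Let $\theta>0$ be its supremum. The last assertion now follows from the bound $\phi\le g$ above. With $Q_t=\sum_{k\ge1}\nu_t(k)\phi_t(k+1)-2$ and $\psi=1/\phi(1)$,
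\begin{equation}\label{eq:ric}
-\dot\phi(1)=e^{-2t}\phi(1)^2+Q\phi(1)+\phi(2),\qquad\dot\psi=e^{-2t}+Q\psi+\phi(2)\psi^2.
\end{equation}
For fixed $t>0$, a large value of $\phi_t(1)$ forces blow-up before time $0$ is reached. Hence $\theta<\infty$ and $\phi^\theta_t(1)<\infty$ for $t>0$. By openness, $\psi^\theta_t\to0$ as $t\to0$.

At $\lambda=\theta$, \eqref{eq:back} gives $-\frac d{dt}\log\phi(2)\le u/2$ and $-\frac d{dt}\log\phi(1)\ge u-1$. So $\phi(2)\le C\phi(1)^{1/2}$ on $(0,1]$, and \eqref{eq:ric} yields
$$\psi^\theta_t=t+O(t^{3/2}),\qquad\phi^\theta_t(2)=O(t^{-1/2}),\qquad1+u_t\le t^{-1}+O(t^{-1/2}).$$
Under the law tilted by $e^{\theta Z}$, each particle gives birth at rate at most $1+u_s$. Starting at time $t$, the population at time $1$ is therefore dominated by a geometric variable of mean $O(1/t)$. Also $\phi_1(1)$ is finite for some $\lambda>\theta$. It follows that
\begin{equation}\label{eq:mom}
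|\partial_\lambda^i\phi_t^\lambda(k)|\le Ct^{-1/2-i}\qquad(i\le2,\ k\ge2,\ 0<t\le1,\ {\rm Re}\,\lambda\le\theta).
\end{equation}

For such $\lambda$ near $\theta$, solve the second equation of \eqref{eq:ric} backwards from time $1$. Its coefficients are close in $L^1[0,1]$ to those at $\theta$, so $\Delta=\psi^\lambda-\psi^\theta$ stays small. We have $\dot\Delta=P^\lambda\Delta+R^\lambda$, where
$$P^\lambda=Q^\lambda+(\psi^\lambda+\psi^\theta)\phi^\lambda(2),\qquad R^\lambda=\psi^\theta(Q^\lambda-Q^\theta)+(\psi^\theta)^2(\phi^\lambda(2)-\phi^\theta(2)).$$
By \eqref{eq:mom} and $1-\nu_t(0)\le2t$, we have $R_t^\lambda=(\lambda-\theta)R'_t+O(|\lambda-\theta|^2t^{-1/2})$ with $0\le R'\le C$. Also $\Delta_1=c'(\theta-\lambda)+O(|\lambda-\theta|^2)$ with $c'>0$. So $\Delta=O(|\lambda-\theta|)$ and $\int_0^1|P^\lambda-P^\theta|=O(|\lambda-\theta|^{1/2})$. Variation of constants gives $\psi_0^\lambda=c''(\theta-\lambda)+O(|\lambda-\theta|^{3/2})$ with $c''>0$. Thus
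\begin{equation}\label{eq:pole}
\phi_0^\lambda(1)=\frac1{c''(\theta-\lambda)}+O(|\lambda-\theta|^{-1/2}).
\end{equation}

Now let $\lambda$ be near $\theta+iy$ with $y\ne0$. By Lemma \ref{lem:growth}(a), $|\phi_1^\lambda(1)|\le\phi_1^\theta(1)-c$. Moreover $|\phi^\lambda(1)|$ is a subsolution of the first equation of \eqref{eq:ric}, with the coefficients taken at $\theta$. These are integrable, so distinct solutions of the second equation cannot meet at time $0$. Hence $\phi^\lambda_t(1)$ is uniformly bounded, and $\phi^\lambda_0(1)$ extends continuously to $\theta+iy$. Finally, \eqref{eq:back} gives $\phi_0(0)-\phi_0(1)=\int_0^\infty e^{-2t}(1-\phi_t(2))dt$, which is continuous for ${\rm Re}\,\lambda\le\theta$.

The Wiener--Ikehara theorem \cite[Theorem III.4.2]{korevaar} states the following. Suppose a measure $\mu$ on $[0,\infty)$ has Laplace transform $\hat\mu(s)$ for ${\rm Re}\,s>1$, and $\hat\mu(s)-A'/(s-1)$ converges locally in $L^1$ as ${\rm Re}\,s\downarrow1$. Then $\mu[0,z]\sim A'e^z$. By \eqref{eq:pole} this applies to $\mu(dz)=e^{(\theta+1)z}\P(Z\in dz)$. Integration by parts gives \eqref{eq:tail} with $A=1/(c''\theta)$.
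\end{proof}

\noindent\textbf{Initial strengths.} Let $z_w^0=C_w(s_0)/s_0$. The \emph{leader}, denoted $*$, is the word maximizing $z^0_w$, with ties broken by label. The other words are \emph{ordinary}.

\begin{lemma}[Extremes]\label{lem:early}
W.o.p., up to time $s_0$ we have $S_w\le s_0^2$ and $C_w\le s_0^3$ for all $w$, there are at most $2s_0^4$ agreements, and $z_*^0\le\log^3n$. The points $\theta z^0_w-\log(An)$ converge in law, on each half-line $[x,\infty)$, to a Poisson process of intensity $e^{-x}dx$. Also $n^{-1}\sum_w(z_w^0)^2\to\zeta$ in probability, and
\begin{equation}\label{eq:count}
\E\,\#\{w:z^0_w\ge x\}\le Cne^{-\theta x}\quad\hbox{for}\quad0\le x\le2\theta^{-1}\log n.
\end{equation}
\end{lemma}

\begin{proof}
Stop when some $C_w$ exceeds $s_0^3$. Until then agreements occur at rate at most $s_0^3$. If they are ignored, $N_v$ has law $\nu_t$. Applying \eqref{eq:sp2} to the backward equation of that chain shows that w.o.p. the empirical law of the $N_v$ is within $n^{-0.47}$ of $\nu_t$ in total variation. So one plus the sum of the upward jumps of $S_w$ satisfies the linear drift estimate with $\ell(t)=(1\wedge t^{-1})+n^{-1/3}$. Thus w.o.p. $S_w=\tO(s_0)$ and $C_w=\tO(s_0^2)$, and the stopping does not occur. From now on we stop if any of these bounds fails.

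Fix $k$ words. Regard their tokens as particles of type $N_v$, and each inventor as a particle of type $0$ while her vocabulary is empty. They evolve as $k$ independent branching processes, apart from \emph{irregular} transitions. These occur when a holder of one of the words has an agreement, when one of the words is spoken to an agent already carrying a particle, or through the error in the empirical law. Their total rate is $O(n^{-2/5})$. Couple the two systems until the first of them, and let $\mathcal D$ be the event that it occurs by time $s_0$.

Fix $\lambda<\theta$. Give an agent holding $i\ge1$ of the $k$ words the weight
$$\E\Big[\phi_{s_0}(N_{s_0})^i\exp\Big(i\int_t^{s_0}\frac{u_s}{N_s}ds\Big)\Big],$$
where $N$ is a Poisson process with $N_t=N_v$. Give a particle of type $0$ the weight $\phi_t(0)$. By Lemma \ref{lem:tail} these weights lie in $[1,C]$. By \eqref{eq:back}, only irregular transitions contribute to the drift of their product $\Phi$, and each changes $\Phi$ by a bounded factor. Hence $\E\Phi_{s_0}\le C$ and $\E[\Phi_{s_0};\mathcal D]\le Cn^{-1/3}$. Jensen's inequality and Lemma \ref{lem:growth}(b) give $\log\Phi_{s_0}\ge(\lambda-o(1))\sum z_w^0$, where the sum is over the $k$ words. In the same way, the independent limits $Z_w$ satisfy $\E[e^{\lambda\sum Z_w};\mathcal D]\le Cn^{-1/3}$.

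Choose $\lambda$ close to $\theta$, depending on $k$. For $x\le2\theta^{-1}\log n$, the probability that $\mathcal D$ occurs and either all $z_w^0$ or all $Z_w$ exceed $x$ is then $o(e^{-k\theta x})$. Off $\mathcal D$, Lemma \ref{lem:growth} gives $|Z_w-z^0_w|\le s_0^{-1/4}(1+z_w^0)$ w.o.p. With \eqref{eq:tail} this proves \eqref{eq:count} and the convergence of all factorial moments to those of the Poisson process. The cases $k=1,2$ and the bound on $\E\Phi_{s_0}$ give the remaining claims.
\end{proof}

\noindent\textbf{Rough bounds.} Let $\tau$ be the minimum of $n$ and the first time $t\ge s_0$ at which one of the following occurs:
\begin{enumerate}[label={(\roman*)}]
\item $C_w>(t\wedge\sqrt n)\log^4n$ for an ordinary word $w$, or for $w=*$ with $t\le t_{23}$,
\item some age reaches $\Lambda$,
\item $C_*\ge n\log^{-0.9}n$.
\end{enumerate}
Let $\tau_*=\tau\wedge\inf\{t\ge s_0:C_*\ge\rho n\}$. Call an agent \emph{recent} at time $t$ if she has had an agreement in $[t-\ell_0,t]$.

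\begin{lemma}[Rough bounds]\label{lem:rough}
W.o.p. the following hold for $s_0\le t<\tau$.
\begin{enumerate}
\item In $[t-\ell_0,t]$ there are at most $Cn\log^{-1.8}n$ agreements, and the integral of $S_*$ is at most $n$.
\item $S_w=\tO(1)$ for ordinary $w$. If $t<\tau_*$ then $S_*(t)=\tO(1+\sup_sC_*(s)/(s\wedge\sqrt n))$, where $s$ ranges over $[s_0\vee(t-\sqrt n),t]$.
\item For any two ordinary words, $\tO(1)$ agents know both.
\item If $t\le\ell_0$ then $|C_w(t)-tz_w^0|+\int_{s_0}^t|S_w-z_w^0|=\tO(ts_0^{-1/2}+t^3/n)$ for all $w$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Ordinary agreements occur at rate at most $\sqrt n\log^4n$, so the interval contains at most $2n\log^{-2}n$ of them. Only these can reduce $C_*$, which increases at rate at least $S_*/2$. Hence $\int S_*\le Cn\log^{-0.9}n$ and $\int S_*C_*/n\le Cn\log^{-1.8}n$.

(b) Agents who are not recent contribute at most $2C_w/(t\wedge\ell_0)$ to $S_w$. Every other token of $w$ was issued in $[t-\ell_0,t]$, by an agreement or to a recent agent. There are $O(\fl)$ such tokens from before $s_0$, and afterwards they are issued at rate at most $CS_w\log^{-1.8}n$. A token issued $r\ge C\fl$ time units ago contributes at most $2/r$. Summing dyadically,
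$$S_w(t)\le\frac{2C_w(t)}{t\wedge\ell_0}+C\fl+C\fl\log^{-1.8}n\sup_{[s_0\vee(t-\ell_0),t]}S_w.$$
The last coefficient is $o(1)$, so we may iterate $\log n$ times.

(c) Such agents arise at rate at most $(S_wC_{w'}+S_{w'}C_w)/(n-1)$, whose integral over $[t-\Lambda,t]$ is $\tO(1)$.

(d) Each agent has agreements at rate $\tO(t/n)$. So $\tO(1+t^3/n)$ tokens of $w$ are destroyed, or are issued to agents who have had an agreement. By \eqref{eq:age} each contributes $\tO(1)$ to $\int S_w$, and all other holders have $N_v=t+\tO(\sqrt t)$. Hence $\int_{s_0}^t|S_w-C_w/s|ds$ and $C_w(t)-y(t)$ are both $\tO(\sqrt t+t^3/n)$, where $y(t)=C_w(s_0)+\int_{s_0}^t(C_w/s)ds$. Now integrate $(y/t)'=(C_w-y)/t^2$.
\end{proof}

\noindent\textbf{Averaging.} A vocabulary is nearly a sample of the words spoken during the current life. This suggests that $S_w\approx\K S_w$, where
$$\K y(t)=\frac1n\sum_v\frac1{a_v(t)}\int_{t-a_v(t)}^ty(s)ds.$$
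The next result says that approximate solutions of this equation are nearly constant.

\begin{lemma}[Averaging]\label{lem:avg}
On the event of Lemma \ref{lem:rough}, let $y$ take values in a finite-dimensional normed space with $|y|\le n$. Let $e=y-\K y$ and $s\le T\le\tau$.
\begin{enumerate}
\item If $n^{1/3}\le s\le\ell_0$, then $\int_s^T|y-z|\le(CT/s)\big(\int_s^T|e|+\int_0^s|y-z|\big)$ for every constant $z$.
\item If $s\ge D$ and $D\le T-s\le20D$, then $\int_{s+D}^T|y-z|\le\tO\big(\int_s^T|e|\big)+n^{-1}$ for some constant $z$.
\end{enumerate}
\end{lemma}

\begin{proof}
The kernel $K(t,\cdot)$ of $\K$ is a non-decreasing probability density on $[t-\Lambda,t]$, bounded by $\iota(t)=n^{-1}\sum_v1/a_v\le1$. Let $\ell=(s\wedge\ell_0)/10$. By Lemma \ref{lem:rough}(a), the integral of $\iota$ over an interval of length $\ell$ in $[s,T]$ is at most $1/10+C\log^{-0.8}n\le1/2$.

Run the chain with kernel $K$ backwards until it falls below $s$, from an initial density of height at most $1/\ell$ and mass at most one. Let $G(r)$ be the density of its visits. Jumps to $r$ from $[r,r+\ell]$ contribute at most $\frac12\sup G$. For $t>r+\ell$ we have $K(t,r)\le K(t,[r,r+\ell])/\ell$, and the level $r+\ell$ is crossed only once, so the other jumps contribute at most $1/\ell$. Hence $G\le4/\ell$. Now $y(t)$ equals the expected sum of $e$ along the chain, plus the expected final value $H(t)$ of $y$. Covering $[s,T]$ by intervals of length $\ell$ proves (a).

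For (b) it remains to bound the oscillation of $H$. By monotonicity of $K$, the chain on crossing a level $r$ lands in $[r-\ell,r]$ with probability at least $\ell/\Lambda$. Its next step then has density at least $1/(2\Lambda)$ on $[r-2\ell,r-\ell]$, since most agents are not recent. So the oscillation contracts by $1-c(\ell/\Lambda)^2$ over each time $2\Lambda$. The claim follows because $(\ell/\Lambda)^2D/\Lambda\ge\log^3n$.
\end{proof}

\noindent\textbf{Local equilibrium.} Let $z_w(20)=z^0_w$ and $I_{20}=[s_0,t_{23}]\cap[0,\tau)$. For $j>20$ let
$$z_w(j)=\frac1D\int_{t_{j-3}}^{t_{j-2}}S_w\,dt,\qquad I_j=[t_{j-1},t_{j+3}]\cap[0,\tau).$$
Dropping the index $j$, let $\bar z=n^{-1}\sum_{w\ne*}z_w^2$, $q=\bar z/n$ and $L=q^{-1/2}$. When $I_j$ is nonempty, $\sum_{w\ne*}z_w\sim n$, so $\bar z\ge1-o(1)$. Let $r_v^\circ=\sum_{w\in W_v\setminus\{*\}}r_{v,w}$.

\begin{lemma}[Local equilibrium]\label{lem:local}
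W.o.p. the following hold for all $j\ge20$.
\begin{enumerate}
\item For ordinary $w$, all $t\in I_j$, and all $f$ with $|f|\le\log n$ and $|f(k+1)-f(k)|\le1/k$,
$$\int_{I_j}|S_w-z_w|+\Big|\sum_{v\ni w}f(N_v)-\frac{z_w}n\sum_vN_vf(N_v)\Big|\le n^{1/2-\delta}.$$
If $t_j<\tau$ then $|z_w(j+1)-z_w(j)|\le n^{-\delta}$.
\item For every life of every agent $v$, $\int_{{\rm life}\,\cap I_j}|r_v^\circ-q(N_v+\bar N)|\le n^{-\delta}$.
\item With $\tau_*$ in place of $\tau$, part (a) holds for $w=*$ with $\eta(1+z_*)$ in place of $n^{-\delta}$.
\item We have $\tau_*>t_{23}$. If $t_j<\tau\le t_{j+3}<n$ and $z_w(j)\le\log^3n$ for all ordinary $w$, then (iii) occurs at time $\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
We give the proof for $j>20$. For $j=20$, carry out the same steps on all of $I_{20}$ with $z^0$ as the reference vector, and replace Lemma \ref{lem:avg}(b) by Lemmas \ref{lem:avg}(a) and \ref{lem:rough}(d). There, when $\int|e|\le n^{1/2-\delta}$, take $s=n^{1/2-\delta/2}$. All times below are less than $\tau$ and lie in $[t_{j-9},t_{j+3}]$. This period meets $\tO(n)$ lives, by Lemma \ref{lem:rough}(a).\\

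\noindent\emph{Step 1. Most words.} Fix signs $g_w$ for the words. For each agent fix a sign $\sigma_v$ and an interval $J_v$ with integer endpoints and length at most $\Lambda+2$. Sum $\sigma_vg_w$ over all occasions on which an agent $v$ hears a word $w$ during $J_v$. This sum has predictable quadratic variation $\tO(n^{3/2})$, and there are $e^{O(n\log n)}$ choices. Apply \eqref{eq:sp} with $\lambda=n^{-1/4}$ and $\lambda a=n\log^2n$. W.o.p., for all $g$ and $t$,
$$\sum_v\Big|\sum_{w\in W_v}g_w-\frac1n\int_{t-a_v}^t\sum_wg_wS_w\Big|=\tO(n^{5/4}).$$
We may choose $g$ after seeing the process. Thus the vector $(C_w)$ is within $\tO(n^{5/4})$ of $n^{-1}\sum_v\int_{t-a_v}^tS$ in $\ell^1$. Separating the agents of age at most $n^{3/8}$ and using \eqref{eq:age}, we also get $\int\|S-\K S\|_1=\tO(n^{11/8})$.

Apply Lemma \ref{lem:avg}(b) to $S/n$. Let $\tilde z_w=\tO(1)$ be the mean of $S_w$ on $[t_{j-8},t_{j-7}]$ for ordinary $w$. Let $\tilde z_*=0$, noting that $\int S_*=\tO(n)$. From time $t_{j-7}$ on,
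\begin{equation}\label{eq:l1}
\int\sum_w|S_w-\tilde z_w|+\sup_t\sum_w|C_w-\bar N\tilde z_w|\le n^{3/2-\delta}.
\end{equation}

\noindent\emph{Step 2. Agreement rates.} Let $\tilde q=n^{-2}\sum_w\tilde z_w^2$. The vector $\tilde z$ is known at time $t_{j-7}$. So from $t_{j-6}$ on, \eqref{eq:sp2} and \eqref{eq:l1} give $\sum_{w\in W_v}\tilde z_w=n\tilde qN_v+O(n^{1/2-\delta})$ for every $v$. By \eqref{eq:rates},
\begin{equation}\label{eq:haz}
|r^\circ_v-\tilde q(N_v+\bar N)|\le\frac{n^{-\delta}}{N_v}+\frac Cn\sum_{x\in W_v\setminus\{*\}}\Big(|S_x-\tilde z_x|+\frac{|C_x-\bar N\tilde z_x|}{N_v}\Big).
\end{equation}

\noindent\emph{Step 3. Each ordinary word.} Fix $\kappa=(\delta\wedge0.1)/3$, with $\delta$ as in \eqref{eq:l1} and \eqref{eq:haz}, and let $\ell=n^{1/2-\kappa}$. Divide time into bins of length $n^{1/2-2\kappa}$. For a bin ending at time $s$, form a \emph{cohort} at time $s+\ell$ from the agents whose current life began in that bin. A member leaves the cohort at her next agreement. Members satisfy $N_v=(1+O(n^{-\kappa}))(t-s)$, and likewise for $a_v$. There are $\tO(n^{2\kappa})$ cohorts.

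Fix an ordinary word $w$. Give each member the charge
$$X_v(t)=\1(v\hbox{ has learned $w$ since time }s+\ell)-\frac1n\int_{s+\ell}^tS_w.$$
Let $U_1$ and $U_0$ be the total charges of the members who do and do not know the leader. Put $\beta=\tilde q(t-s+\bar N)$ and $p=S_*/(n-1)$, and define $E_0,E_1$, starting from zero, by
$$dU_0=-(\beta+p)U_0\,dt+dE_0,\qquad dU_1=pU_0\,dt-\Big(\beta+p+\frac{C_*}{n(t-s)}\Big)U_1\,dt+dE_1.$$
The damping coefficients are non-negative and $\int p=\tO(1)$. Integration by parts therefore gives $\sup|U_i|=\tO(\sup|E_0|+\sup|E_1|)$.

The martingale parts of the $E_i$ are $\tO(n^{1/4})$ for each cohort. We bound their drifts summed over cohorts. Agents who already know $w$ cannot learn it, which contributes $\int S_w(1+C_w)/n=\tO(1)$. By \eqref{eq:haz}, the errors in the agreement rates contribute
$$\tO\Big(\int\sum_v|X_v|\Big(\frac{n^{-\kappa}}{N_v}+\frac1n\sum_{x\in W_v\setminus\{*\}}\xi_x\Big)\Big),\qquad\xi_x=|S_x-\tilde z_x|+|C_x-\bar N\tilde z_x|/\ell.$$
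We have $|X_v|\le\1(v\ni w)+\tO(n^{-1/2})$, so $\int\sum_v|X_v|/N_v=\tO(\sqrt n)$. By Lemma \ref{lem:rough}(c), $\sum_{v\ni x}|X_v|=\tO(1)$ for $x\ne w$. The term $x=w$ contributes $\tO(n^\kappa)$. Using \eqref{eq:l1}, we conclude that
$$\sum_{\rm cohorts}\sup_t|U_0+U_1|=\tO(n^{1/2-\kappa}).$$

The charges omit only what happens at ages below $2\ell$. Agents spend total time $\tO(n\ell)$ at such ages. So the omitted tokens number $\tO(\ell)$, and the omitted parts of $n^{-1}\int S_w$ also sum to $\tO(\ell)$ over all lives. By \eqref{eq:age}, weighting by $1/N_v$ or $1/a_v$ and integrating over a life costs a factor $\tO(1)$. Replacing $N_v$ and $a_v$ by $t-s$ in each cohort, we obtain from time $t_{j-5}$ on
\begin{equation}\label{eq:word}
\int|S_w-\K S_w|+\sup_t\Big|\sum_{v\ni w}f(N_v)-\frac1n\sum_vf(N_v)\int_{t-a_v}^tS_w\Big|=\tO(n^{1/2-\kappa}).
\end{equation}
By Lemma \ref{lem:avg}(b), $S_w$ is within $n^{1/2-\delta}$ of a constant in $L^1$ from time $t_{j-4}$ on. This constant is within $n^{-\delta}$ of both $z_w(j)$ and $z_w(j+1)$, which proves (a). Now repeat Step 2 with $z(j)$ in place of $\tilde z$. A life involves $\tO(\sqrt n)$ words, each satisfying (a), so \eqref{eq:haz} gives (b).\\

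\noindent\emph{Step 4. The leader.} Work up to $\tau_*$, and let $y_j=1+\sup_{[t_{j-7},t_{j+3}]}C_*/\sqrt n$. Repeat Step 3 for $w=*$ without splitting the cohorts. Use (b), for this and the preceding indices, to control $r_v^\circ$. Treat the $\tO(y_j^2)$ agreements on the leader as errors. This gives \eqref{eq:word} with right-hand side $\tO(y_jn^{1/2-\delta}+y_j^2)=O(\eta y_j\sqrt n)$, and hence (c) with $y_j$ in place of $1+z_*$. For $j=20$ the leader obeys the bound in (i), so the error is $n^{1/2-\delta}$ as for ordinary words.

We check by induction that $y_j\le(1+z_*(j))\log n$. By the hypothesis, $1+z_*$ changes by a factor $1+o(1)$ at each earlier step. The estimates for $C_*$, together with $\bar N\le2\Lambda$, then give $y_j\le C(1+z_*(j))\log^{0.6}n+o(y_j)$. This proves (c).\\

\noindent\emph{Step 5. The stopping time.} If $z_w\le\log^3n$, then (a) and (c) rule out (i) for $t\ge\sqrt n/\log^Cn$. Lemma \ref{lem:rough}(d) rules it out at earlier times, if $C$ is large. By (b), a life of length $\Lambda$ has $\int r_v^\circ\ge c\log^{1.2}n$, so w.o.p. there is no such life. This proves (d).
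\end{proof}

We will use the renewal theorem with exponential rate \cite[Theorem VII.2.10]{asmussen}. Let the step law have a density, mean $\mu$ and an exponential moment, and let $U$ be its renewal measure. Then $|U-\mu^{-1}{\rm Leb}|([x,\infty))=O(e^{-cx})$.

\begin{lemma}[Vocabulary sizes]\label{lem:size}
W.o.p., whenever $\bar z(j)\le2\zeta$, every interval $I\subset I_j$ of length at most $L$ satisfies
\begin{equation}\label{eq:gen}
\int_IS_*\le Cn\log^{-0.3}n.
\end{equation}
Moreover, for $t\in I_j$ with $t\ge t_j$, the Kolmogorov distance between $\pi$ and the empirical law of the $N_v/L$ is at most $C(P_t+n^{-\delta})$, where
$$P_t=\frac1{n^2}\int_{t-D}^te^{-c(t-s)/L}S_*C_*\,ds.$$
\end{lemma}

\begin{proof}
By Lemma \ref{lem:local}(b), the losses of $C_*$ during $I$ are at most $CLq\Lambda\,n\log^{-0.9}n$. Since $C_*$ increases at rate at least $S_*/2$ and $L\asymp\sqrt n$, this gives \eqref{eq:gen}.

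Measure time in units of $L$. Let $\pi_s$ be the empirical law of the $(a_v-1)/L$, and $m_s$ its mean. An agent at $x$ moves at unit speed and returns to $0$ at rate $x+m_s$. This is correct up to agreements on the leader, and errors whose integral, averaged over agents, is $O(n^{-\delta})$.

Let $|f|\le1$ and $\pi(f)=0$. Define $f_r$ by
$$\Pi(x)f_r(x)=\Pi(x+r)f(x+r)+\int_0^r2(x+y)\Pi(x+y)f_{r-y}(0)\,dy.$$
At $x=0$ this is a renewal equation whose forcing term has integral zero. So $|f_r(0)|\le Ce^{-cr}$, and hence $\|f_r\|_\infty\le Ce^{-cr}$. Along characteristics, $(\partial_x-\partial_r)f_r=(x+\alpha)f_r-2xf_r(0)$. The same equation has the stationary solution $\varphi(x)=\Pi(x)^{-1}\int_x^\infty2y\Pi(y)dy$, which takes values in $[1,2]$.

Start at time $s_1=t-\log^{1.1}n$, and let $V_s=\exp\int_{s_1}^s(m-\alpha)$. If the return rate were exactly $x+m_s$, then $V_s\pi_s(f_{t-s})$ and $V_s\pi_s(\varphi)$ would have zero drift. While $V\le3$, their martingale parts are $O(n^{-1/5})$. By \eqref{eq:gen}, the number of agreements on the leader in this period is $O(n\log^{-0.1}n)$. So $V_s\pi_s(\varphi)$ changes by $o(1)$, and $V$ stays in $[1/3,3]$. It follows that $|\pi_t(f)|\le C(P_t+n^{-\delta})$. Apply this to centred indicators of intervals $[0,x]$, with $x$ and $t$ in a fine grid, and use \eqref{eq:age}.
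\end{proof}

Let $m=\alpha L$ and $\beta(k)=q(k+m)$. Define
\begin{equation}\label{eq:h}
h(k)=\sum_{i\ge k}\frac1i\prod_{l=k}^i\frac1{1+\beta(l)},\quad\hbox{so that}\quad h(k+1)-h(k)-\beta(k)h(k)+\frac1k=0.
\end{equation}
In equilibrium, $h(k)$ is the expected number of future utterances of a token in a vocabulary of size $k$. It is decreasing, $h(k)\le CL/k$, and $h(1)=\log L+h_0+o(1)$. For $k\le2\Lambda$,
$$h(k)=\mathsf h(k/L)+\tO(1/k),\quad\hbox{where}\quad\mathsf h(x)=\frac1{\Pi(x)}\int_x^\infty\frac{\Pi(y)}ydy.$$
Fubini's theorem gives
\begin{equation}\label{eq:hint}
\int\mathsf h(x)\,\pi(dx)=1\quad\hbox{and}\quad\int x\mathsf h(x)\,\pi(dx)=\alpha/2.
\end{equation}

\noindent\textbf{Selection.} The errors in Lemma \ref{lem:local} are too large to sum over $n^{1/2-o(1)}$ indices, so we now define a more accurate strength. Given the whole process and a horizon $T$, construct an \emph{ancestral line} as follows. At time $T$, choose an agent uniformly and then one of her tokens uniformly. Move back to the interaction $e$ that issued this token. Repeat, using the state just before the time $t_e$ of $e$. Let $\omega_e$ be the probability that the line visits $e$. It depends on who interacted, when, and with what outcome, but not otherwise on the words.

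Let $w_e$ be the word spoken at $e$. Let $F_w(t)$ be $n$ times the probability that the first interaction visited in $[0,t]$ has word $w$. Once no vocabulary is empty, we have the exact identity
\begin{equation}\label{eq:exact}
F_w(t)-F_w(s)=\sum_{s<t_e\le t}\omega_e\big(n\1(w_e=w)-S_w(t_e^-)\big).
\end{equation}
Let $F_w^j$ be the value of $F_w(t_j)$ with horizon $t_{j+1}$. It is $\F_{t_{j+1}}$-measurable.

Call $j\ge20$ \emph{calm} if $t_j<\tau_*\wedge(n/2)$, $\bar z\le2\zeta$, $z_*\le\rho^2\sqrt n$, and $z_w\le\log^3n$ for all ordinary $w$. This is determined by $\F_{t_j}$. For calm $j$, Lemma \ref{lem:local} gives $\tau_*>t_{j+3}$ w.o.p. Then $P_t=O(\eta)$ and $\bar N=m+O(\eta\sqrt n)$. On $[t_j,t_{j+3}]$, for all words including the leader, $S_w=\tO(1+z_w)$ and
\begin{equation}\label{eq:calm}
\int|S_w-z_w|+|C_w-mz_w|+\Big|\sum_{v\ni w}h(N_v)-\frac{mz_w}2\Big|=O(\eta(1+z_w)\sqrt n).
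\end{equation}
Also, the total agreement rate $r_v$ of each agent satisfies
\begin{equation}\label{eq:life}
\int_{\rm life}|r_v-\beta(N_v)|=O(\eta).
\end{equation}

Let $Y_v(t)$ be the integral of $1/N_v$ from time $t$ to the end of the current life. Consider the process equal to the part of this integral accumulated so far, plus $h(N_v)$ as long as the life lasts. By \eqref{eq:h} and \eqref{eq:life}, its total drift is $O(\eta)$. Therefore
\begin{equation}\label{eq:Y}
\E[Y_v(t)\mid\F_t]=h(N_v(t))+O(\eta)\quad\hbox{and}\quad\sum\big(Y_v(t)-h(N_v(t))\big)=O(\eta k)+\tO(\sqrt k)
\end{equation}
w.o.p. The sum is over at most $k$ pairs $(v,t)$ selected in an adapted way, with $\tO(1)$ pairs per life.

\begin{lemma}[Ancestral weights]\label{lem:weights}
Let $j$ be calm and use the horizon $T=t_{j+2}$. W.o.p., $F_w(t_j)=F_w^j+O(n^{-10})$, and for $t,t_e\in[t_j,t_{j+1}]$,
$$n\omega_e=\frac2m\big(Y_e+O(\eta)\big)\quad\hbox{and}\quad F_w(t)=z_w+O(\eta(1+z_w)).$$
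Here $Y_e$ is the sum of $Y_v(t_e)$ over the agents to whom $e$ issues a token.
\end{lemma}

\begin{proof}
Let $\Omega=\delta_T+\sum_e\omega_e\delta_{t_e}$. Each token held by $v$ at time $t$ carries the line into $[0,t]$ with the same probability
\begin{equation}\label{eq:H}
H_v(t)=\frac1n\int\frac{\Omega(ds)}{N_v(s^-)},
\end{equation}
where the integral is over the rest of her life. Thus $\omega_e$ is the sum of $H_v(t_e)$ over the recipients of $e$, and $F_w(t)=n\sum_{v\ni w}H_v(t)$.

Let $\ell=\ell_0/10$. A fraction at least $\ell/(4\Lambda)$ of each vocabulary at time $t$ was issued in $(t-\ell,t]$. So the line lands in that interval with at least this probability. From there, it gives weight at least $1/(2n\Lambda)$ to each token held at time $t-\ell$ by an agent who is not recent at time $t$. There are at least $cn\ell$ such tokens. As in Lemma \ref{lem:avg}, the line forgets its starting point in time $D$, which proves the first claim.

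Agreements now occur at rate $\tO(\sqrt n)$. Hence $\tO(a\sqrt n)$ agents have age at most $a\ge1$, and
\begin{equation}\label{eq:iota}
n^{-1}\sum_v1/N_v=\tO(n^{-1/2}).
\end{equation}
So a step of the line lands in a given unit interval with probability $\tO(n^{-1/2})$. It follows that the line crosses $[t_j,T]$ in $\tO(1)$ steps w.o.p., and that $\Omega(I)=\tO(n^{-1/2})$ for unit intervals $I\subset[t_j,T)$.

By Lemma \ref{lem:size}, the law of each step is within $O(\eta)$, in Kolmogorov distance, of that of $LUX$. Here $U$ is uniform on $[0,1]$ and $X\sim\pi$ is independent, so $LUX$ has mean $m/2$. Quantile coupling with independent steps gives an expected total discrepancy $O(\eta\sqrt n)$. The renewal theorem then gives $\Omega(I)=2|I|/m+O(\eta)$ for all intervals $I\subset[t_j,T-D/2]$. Integrating by parts in \eqref{eq:H}, we get
\begin{equation}\label{eq:H2}
nH_v(t)=\frac2m\big(Y_v(t)+O(\eta)\big)
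\end{equation}
whenever $N_v(t)\ge\rho^c\sqrt n$, for a small enough $c$. For the other agents, $nH_v(t)=\tO(n^{-1/2})$.

Now let $I\subset[t_j,T-2D/3]$ have length $n^{-1/2}$. All but a fraction $O(\eta)$ of the interactions in $I$ are failures whose listener satisfies \eqref{eq:H2}. By \eqref{eq:Y}, Lemma \ref{lem:size} and \eqref{eq:hint}, their values $Y_e$ sum to $(1+O(\eta))n|I|$. Hence $\Omega(I)=(1+O(\eta))2|I|/m$. Returning to \eqref{eq:H} proves \eqref{eq:H2} for all $v$. Summing over $v\ni w$, and using \eqref{eq:Y} and \eqref{eq:calm}, gives the estimate of $F_w$.
\end{proof}

\begin{lemma}[Drift and diffusivity of a strength]\label{lem:drift}
Let $X_w^j=F_w^{j+1}-F_w^j$, $\hat z=1+\max_wz_w$ and $\gamma_j=4(h(1)-1)/n$. W.o.p., for all calm $j$ and all $w$, we have $X^j_w=O(\eta(1+z_w))$ and
\begin{align*}
\E[X_w^j\mid\F_{t_j}]&=\gamma_jD\,z_w(z_w-\bar z)+O\big(\eta(1+z_w)\hat zD/n\big),\\
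\E[(X_w^j)^2\mid\F_{t_j}]&\le C(\log\log n)^2(1+z_w)D/n+O\big(\eta(1+z_w)^2\hat zD/n\big).
\end{align*}
\end{lemma}

\begin{proof}
Condition on $\F_{t_j}$ and use the horizon $T=t_{j+2}$. The first claim follows from Lemma \ref{lem:weights}. Let $v=v_e$ be the listener at $e$. In \eqref{eq:exact} we may replace $S_w$ by $np_{w,v}$ at a total cost $\tO((1+z_w)/n)$.\\

\noindent\emph{Step 1. Resampling.} Given a time $t\in(t_j,t_{j+1}]$, a listener $v$ and the past, make two independent choices of speaker and word for an interaction $e$ at time $t$. Continue with two copies of the process, the second indicated by primes. The copies use the same interacting pairs. We order the vocabularies, and let speakers choose the same position while the sizes agree. Let $\M=\int dt\sum_v\E$ denote integration over this construction. For any functional $\Xi_e$ of the path and of one interaction, the compensation formula gives $\E\sum_e\Xi_e=\M[\Xi]=\M[\Xi']$, and
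\begin{equation}\label{eq:resample}
\E\sum_e\Xi_e\big(\1(w_e=w)-p_{w,v}\big)=\M[\Xi-\Xi';\ w_e=w].
\end{equation}
In particular, all our estimates hold for both copies outside a set of negligible measure.

Suppose $w_e=w$, and write $w'$ for the resampled word. If $w'=w$ and $e$ is a failure, the copies are identical and we put $\sigma=\infty$. If $e$ is an agreement in either copy, put $\sigma=t$. Otherwise \emph{mark} the new token of $v$, and mark every token produced in a failure by speaking a marked token. Let $\sigma$ be the first time of an agreement, in either copy, on a word that one of the two participants holds as a marked token.

Before $\sigma$, the copies differ only in that marked tokens read $w$ in the first and $w'$ in the second. So if $\sigma>T$, all the weights $\omega$ coincide and $Y_e=Y_e'$. We claim that
\begin{equation}\label{eq:rare}
\M[w_e=w,\ \sigma\le T]=\tO((1+z_w)\hat z).
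\end{equation}
The case $\sigma=t$ contributes at most $C\int S_w\max_xC_x/n$, which has this order. Afterwards, $\sigma$ occurs at rate at most the sum of $r_{u,w}+r'_{u,w'}$ over holders $u$ of marked tokens. Each marked token contributes $\tO(\hat z/\sqrt n)$ to the integral of this rate.

To count marked tokens, define the \emph{depth} of a token as the number of consecutive failures after $t_j$ through which it descends. Let $S^{(k)}$ be the total rate at which tokens of depth $k$ are spoken. By \eqref{eq:iota}, $\mu(S^{(k)})\le\tO(n^{-1/2})S^{(k-1)}$ for $k\ge1$. So $\E S^{(k)}\le n(\log^Cn)^k/k!$ on $[t_j,T]$, and w.o.p. all depths are $\tO(1)$. Each of the $\tO((1+z_w)\sqrt n)$ new tokens of $w$ is therefore marked for $\tO(1)$ choices of $e$. This proves \eqref{eq:rare}.

Put $\mathcal E=\eta(1+z_w)\hat z$. The error in Lemma \ref{lem:weights} matters only when $\sigma\le T$. By \eqref{eq:resample} and \eqref{eq:rare},
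\begin{equation}\label{eq:reduce}
\E X_w^j=\frac2m\big(\M[Y_e-Y'_e;\ w_e=w]+O(\mathcal E)\big).
\end{equation}
We evaluate this by conditioning at $\sigma$ and using \eqref{eq:Y} in each copy. By \eqref{eq:rare}, the errors in \eqref{eq:Y} contribute $O(\mathcal E)$.\\

\noindent\emph{Step 2. Agreement at once.} Just after $e$, the conditional mean of $Y_e$ is $2h(1)$ for an agreement and $h(N_v(t^-)+1)$ for a failure, up to $O(\eta)$. So the case $\sigma=t$ contributes
$$\E\int\frac{S_w}n\Big(G_w-\sum_x\frac{S_x}nG_x\Big)dt+O(\mathcal E),\quad\hbox{where}\quad G_x=\sum_{v\ni x}\big(2h(1)-h(N_v+1)\big).$$
By \eqref{eq:calm}, and since $z_*^2/n=O(\eta\hat z)$, this equals
\begin{equation}\label{eq:gain}
\frac{Dm}n\Big(2h(1)-\frac12\Big)z_w(z_w-\bar z)+O(\mathcal E).
\end{equation}

\noindent\emph{Step 3. Agreement later.} Suppose $\sigma>t$. The two conditional means at $\sigma$ agree up to $O(\eta)$, unless the life of $v$ containing $e$ ends at $\sigma$ in exactly one copy. That requires an agreement of $v$ on $w$ in the first copy, or on $w'$ in the second. The copy in which it happens loses $h(N_v)$, or $h(N_v+1)$ if $v$ is listening, and the difference between these two is negligible. Agreements in both copies cancel. So this case contributes
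$$-\M\Big[\int h(N_v)(r_{v,w}-r'_{v,w'})\,ds;\ w_e=w\Big]+O(\mathcal E),$$
where the integral runs from $t$ until $\sigma$ or the end of the life.

By \eqref{eq:rates} and \eqref{eq:calm}, we may replace $r_{v,w}-r'_{v,w'}$ by $n^{-1}(z_w-z_{w'})(1+m/N_v)$. By \eqref{eq:rare}, we may then integrate over the whole remaining life in the first copy. Each change costs $O(\mathcal E)$. By \eqref{eq:life}, $N_v$ can be coupled, outside probability $O(\eta)$, with a Poisson process killed at rate $\beta$. By Lemma \ref{lem:size}, the expected integral of $h(N_v)(1+m/N_v)$, averaged over $v$, is therefore within $O(\eta\sqrt n)$ of
$$L\int\pi(dx)\int_x^\infty\frac{\Pi(y)}{\Pi(x)}\mathsf h(y)\Big(1+\frac\alpha y\Big)dy=L\int(y+\alpha)\mathsf h(y)\,\pi(dy)=\frac{3m}2.$$
Averaging over $w'$ as in Step 2, the contribution is $-\frac32(Dm/n)z_w(z_w-\bar z)+O(\mathcal E)$. With \eqref{eq:reduce} and \eqref{eq:gain}, this gives the drift.\\

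\noindent\emph{Step 4. Second moment.} Write $\Delta_e$ for the terms of \eqref{eq:exact}. Up to a negligible error,
$$(X^j_w)^2=\sum_e\Delta_e^2+2\sum_e\big(F_w(t_e^-)-F_w(t_j)\big)\Delta_e.$$
Apply \eqref{eq:resample} to $\Xi_e=n\omega_e(F_w(t_e^-)-F_w(t_j))$. It is $O(\eta(1+z_w)/\sqrt n)$, and it is the same in both copies if $\sigma>T$. So the second sum has mean $O(\eta(1+z_w)^2\hat z/\sqrt n)$.

The first sum is at most $Cn^{-1}\sum_{e:w_e=w}(1+Y_e^2)+\tO((1+z_w)^2n^{-3/2})$. A failure whose listener has at least $\sqrt n\log^{-10}n$ words has $Y_e\le C\log\log n$. By Lemma \ref{lem:size}, the other utterances of $w$ occur at rate $O(S_w\log^{-10}n)$, and they have $Y_e\le C\fl$. The bound follows.
\end{proof}

\section{Proofs}\label{sec:proof}
We follow the leader through three stages, of which only the first takes a significant time. Let $\gamma=(2\log n+b_1)/n$. Let $f$ be a smooth positive function on $[0,\infty)$ with $f'<0$ and
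$$f(z)=\int_z^\infty\frac{dy}{y(y-\zeta)}\quad\hbox{for}\quad z\ge2\zeta.$$
Then $|f'|\asymp(1+z)^{-2}$, $|f''|\le C(1+z)^{-3}$, and $1/f(z)=z-\zeta/2+o(1)$ as $z\to\infty$.

\begin{lemma}[The race]\label{lem:race}
With probability tending to one there is a first index $J$ with $z_*(J)>\rho^2\sqrt n$, and the following hold. We have $t_J<\tau_*$, all indices $20\le j<J$ are calm, $\bar z(j)=\zeta+o(1)$ uniformly for $j\le J$, and $z_w(J)\le\frac12\log^3n$ for ordinary $w$. Finally,
$$\gamma t_J=f(z_*^0)+o(\log^{-2}n).$$
\end{lemma}

\begin{proof}
Let $d_n=\theta^{-1}\log n$ and $y_w=1+z_w^0$. By Lemma \ref{lem:early}, outside an event of arbitrarily small probability we may assume that $|z_*^0-d_n|\le C$, that $z^0_*-z_w^0\ge c$ for ordinary $w$, and that $\bar z(20)=\zeta+o(1)$. For now, let $J$ be the first index $j$ that is not calm or at which one of the following fails:
$$1+z_w(j)\ge y_w/2\ \hbox{ for all }w,\qquad t_j\le\frac{\theta n}{\log^2n},\qquad\sum_{20\le i<j}\hat z(i)D\le n\log^2n.$$
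By Lemma \ref{lem:local}, $t_J<\tau_*$. For $20<j<J$, Taylor's theorem gives
$$f(F_w^{j+1})-f(F_w^j)=f'(F_w^{j-1})X_w^j+O\Big(\frac{(X_w^j)^2+(X_w^{j-1})^2}{(1+z_w(j))^3}\Big).$$
The coefficient $f'(F_w^{j-1})$ is $\F_{t_j}$-measurable, and $X_w^j$ is $\F_{t_{j+2}}$-measurable. After subtracting conditional means given $\F_{t_j}$, the sums over even and odd $j$ are thus martingales. We truncate their increments on the exceptional event of Lemma \ref{lem:drift}.

Freedman's inequality \cite{freedman} bounds by $2\exp(-x^2/(2V+2ax))$ the probability that a martingale with increments at most $a$ and total conditional variance at most $V$ ever moves by $x$. For the linear terms,
$$a=O(\eta)\quad\hbox{and}\quad V=O\big((\log\log n)^2y_w^{-3}\log^{-2}n\big).$$
By the same inequality, the quadratic terms sum w.o.p. to $O((\log\log n)^2y_w^{-2}\log^{-2}n)$. The errors in the drift sum to $O(\eta)$. Put
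$$x_w^2=y_w\big(1+(d_n-z_w^0)^+\big)\log^{-3/2}n.$$
Except with conditional probability $C\exp(-(1+(d_n-z^0_w)^+)\log^{1/3}n)$, we obtain for all $j\le J$
\begin{equation}\label{eq:race}
f(z_w(j))=f(z_w^0)+\sum_{20\le i<j}\gamma_iD\,f'(z_w(i))\,z_w(i)\big(z_w(i)-\bar z(i)\big)+O(x_w/y_w^2).
\end{equation}
By \eqref{eq:count}, these probabilities sum over $w$ to a quantity of mean $o(1)$. So we may assume \eqref{eq:race} for all words.

The sum in \eqref{eq:race} is $O(1/\log n)$, and $x_w/y_w^2=o(1/y_w)$. Thus words with $y_w\le\sqrt{\log n}$ satisfy $z_w(j)=z_w^0+o(y_w)$. By \eqref{eq:count} there are at most $\eta n$ other words, each ordinary one of strength $\tO(1)$. Hence $\bar z(j)=\zeta+o(1)$ and $\gamma_j=\gamma+o(1/n)$. If $y_w>\sqrt{\log n}$, the sum in \eqref{eq:race} is $-(1+o(1))\gamma(t_j-t_{20})$. In particular $1+z_w(j)\ge(1-o(1))y_w$ for every word. If $z_w^0\ge d_n/2$, then more precisely
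\begin{equation}\label{eq:race2}
f(z_w(j))=f(z_w^0)-\gamma t_j+o\big((1+(d_n-z^0_w)^+)\log^{-2}n\big).
\end{equation}

Taking $w=*$ shows that $\gamma t_j\le f(z_*^0)+o(\log^{-2}n)$, so the constraint on $t_j$ does not fail. For ordinary words with $z_w^0\ge d_n/2$, we have $f(z_w^0)-f(z_*^0)\ge c(z_*^0-z_w^0)\log^{-2}n$. So \eqref{eq:race2} gives $z_w(j)\le C\log^2n$. For words with $z_w^0<d_n/2$, \eqref{eq:race} gives $z_w(j)\le C\log n$.

Finally, apply the same martingale argument to $\log F_*^j$, whose total variance is $o(1)$. It gives
$$\log z_*(j)\ge\log z_*^0+\frac\gamma2\sum_{20\le i<j}z_*(i)D-1.$$
Hence $\sum_{i<J}z_*(i)D\le n$, and $\sum_{i<J}\hat z(i)D=O(n\log n)$. The only condition that can fail at $J$ is therefore $z_*\le\rho^2\sqrt n$. Equation \eqref{eq:race2} with $w=*$ gives the value of $t_J$.
\end{proof}

\begin{lemma}[Escape]\label{lem:escape}
With probability tending to one, $\tau\le t_J+\rho^{-6}\sqrt n$ and $C_*(\tau)\ge n\log^{-0.9}n$.
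\end{lemma}

\begin{proof}
Work on $[t_J,\tau\wedge(t_J+\rho^{-6}\sqrt n)]$, which involves $n^{o(1)}$ indices. By Lemma \ref{lem:local}(a), ordinary strengths change by at most $n^{-\delta}$. So we may keep $L,\beta,h$ fixed at index $J$, and by Lemma \ref{lem:local}(d), $\tau$ can occur only through (iii).

Let $R=\sum_{v\ni*}h(N_v)$. By \eqref{eq:calm}, $R(t_J)\asymp\rho^2n$. An agreement on the leader can only increase $R$, so we discard the speaker's gain. By \eqref{eq:h},
$$\mu(R)\ge-S_*-\sum_{v\ni*}h(N_v)\big(r_v^\circ-\beta(N_v)\big)+\frac{S_*-1}n\Big(\sum_vh(N_v+1)+\sum_{v\ni*}\big(h(1)-2h(N_v)\big)\Big).$$
We have $h(1)-2h\ge\frac12h(1)-2(h-\frac14h(1))^+$. Apply Lemma \ref{lem:size} to the monotone functions $h$ and $(h-\frac14h(1))^+$, the second of which vanishes above $n^{0.4}$. Apply it also to $\bar N$, and use Lemma \ref{lem:local}(b) and $R\le CLS_*$ for the second term. Up to terms whose integral is $O(n^{1-\delta})$,
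$$\mu(R)\ge S_*\log n\Big(\frac{C_*}{5n}-CP_t\Big).$$
By Fubini's theorem and \eqref{eq:gen},
$$\int_{t_J}^tS_*P_s\,ds\le C\log^{-0.3}n\int_{t_J-D}^t\frac{S_*C_*}n\,ds.$$
The part of the last integral before $t_J$ is $\tO(\rho^4n)$. The martingale part of $R$ is at most $n^{3/4+o(1)}$. Hence
$$R(t)\ge\frac12R(t_J)+\frac{\log n}{6}\int_{t_J}^t\frac{S_*C_*}n\,ds.$$
Since $S_*\ge cR/L$ and $C_*\ge R/\log n$, this gives $R(t)\ge c\rho^4\sqrt n(t-t_J)$. But $R\le n\log n$, so $\tau$ occurs before $t_J+\rho^{-6}\sqrt n$.
\end{proof}

\begin{lemma}[The final sweep]\label{lem:sweep}
With probability tending to one, consensus on the leader is reached by time $\tau+n^{o(1)}$.
\end{lemma}

\begin{proof}
At time $\tau$, ordinary words have $S_w=\tO(1)$ and $C_w=\tO(\sqrt n)$, and all $N_v=\tO(\sqrt n)$. Let $p=S_*/n$, $\Sigma_t=\int_\tau^tp$ and $H=\exp(\log^{0.95}n)$. Stop at time $\tau+H$, or when $\Sigma=\log\log n$, or when an ordinary $S_w$ reaches $n^{0.1}$. Until then, w.o.p., all $N_v$ and all ordinary $C_w$ are at most $n^{0.6}$. So $r_v^\circ\le n^{-1/4}$, and there are at most $n^{0.7}$ ordinary agreements. It follows that
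\begin{equation}\label{eq:cover}
C_*\ge\tfrac12n\log^{-0.9}n,\qquad S_*\ge n^{0.3},\qquad1-C_*/n\le e^{-\Sigma}+o(1).
\end{equation}

We first show that the ordinary words stay small. Let $g_H(k)=\sum_{k\le i\le H}1/i$ and $\iota=n^{-1}\sum_v1/N_v$. The drift of $n^{-1}\sum_vg_H(N_v)$ is at most $-\iota+1/H+C(p+n^{-1/4})\log H$. Hence $\int\iota\le C\log H\log\log n=o(\log n)$. For ordinary $w$, the process $(1+S_w)^{20}$ has drift at most $C(\iota+n^{-0.4})$ times itself. By the maximal inequality for supermartingales, $S_w$ reaches $n^{0.1}$ with probability at most $n^{-2+o(1)}$. A union bound excludes this for all $w$.

Next let $K=\exp(12\log^{0.9}n)$ and $R=\sum_{v\ni*}g_K(N_v)$, so that $R\le KS_*$. While $R\le2n$,
$$\mu(R)\ge-S_*-n^{-1/4}R+\frac{S_*-1}n\big(C_*g_K(1)-R\big)\ge2S_*,$$
and the diffusivity of $R$ is $O(S_*\log^2n)$. By \eqref{eq:sp2}, $R$ increases by at least $\int S_*-\log^4n$ over any interval on which $R\le2n$. Thus $R$ reaches $2n$ in time $O(K\log n)$ and then stays above $n$. From then on $p\ge1/K$, so $\Sigma$ reaches $\log\log n$ before time $\tau+H$.

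An agent who knows the leader and has $k$ words contributes to $\mu(S_*)$ at least
$$p\Big(1-\frac1k\Big)-\frac{1-p}{k(k+1)}-\frac{o(1)}k\ \ge\ p-\frac{1+p+o(1)}{2k}.$$
Summing and using \eqref{eq:cover}, we get $\mu(p)\ge p\big(\frac12(1-p)-e^{-\Sigma}-o(1)\big)$. The martingale part of $p$ is $O(n^{-1/3})$. Using $\Sigma$ as the clock gives $1-p\le Ce^{-\Sigma/2}+o(1)$, which is $o(1)$ when we stop.

Finally, let $U_0$ count the agents who do not know the leader, and $U_1$ those who know it and some other word. Let $V=3U_0+U_1$, so that $n(1-p)\le V\le6n(1-p)$. Ordinary words are spoken at rate at most $U_0+U_1/2$. Therefore, while $V\le n/100$,
$$\mu(V)\le-2pU_0-(p-1/n)U_1+(U_0+U_1/2)+5V^2/n\le-V/5.$$
Since $V$ starts at $o(n)$, it exceeds $n/100$ with probability $o(1)$. Otherwise it reaches $0$ within time $10\log n$, except with probability $o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:winner}]
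By Lemma \ref{lem:early}, the maximizer of $z_w^0$ is unique with probability tending to one. By Lemmas \ref{lem:escape} and \ref{lem:sweep}, it wins and $0\le T_n-t_J\le n^{1/2+o(1)}$. Lemma \ref{lem:race} and the expansion of $1/f$ give the formula for $T_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:time}]
By Lemma \ref{lem:early}, $G_n=\theta z_*^0-\log(An)$ converges to a standard Gumbel variable. Theorem \ref{thm:winner} gives, in probability,
$$T_n=\frac{\theta n}{2(\log n+b_1/2)(\log n+\log A+G_n-\theta\zeta/2)}+o\Big(\frac n{\log^3n}\Big)=\frac{\theta n}{2\log^2n}\Big(1-\frac{G_n+b+o(1)}{\log n}\Big).$$
Interactions form a Poisson process of rate $n$, so by \eqref{eq:sp2} their number up to consensus is $nT_n+\tO(n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:plateau}]
With probability tending to one, $[n^a,T_n-n^a]\subset[t_{20},t_J]$. On that interval $P_t=O(\eta)$ and $L=(1+o(1))\sqrt{n/\zeta}$, by Lemma \ref{lem:race}. Lemma \ref{lem:size} gives the convergence of the distribution. It also gives that of the mean, since $N_v/L=\tO(1)$.
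\end{proof}

\end{document}
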